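\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,microtype,cite}
\usepackage{tikz}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PGL}{PGL}

\title{Waring decompositions of $sM_{\langle n\rangle}$ and a $900\times 900$
matrix multiplication algorithm of exponent below $2.74$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  I construct two infinite families of Waring decompositions of the symmetrized
  matrix multiplication tensor, one from the tetrahedron and one from the Hesse
  configuration, and turn them into exact bilinear algorithms over $\QQ$ for a
  single $n\times n$ matrix product. The algorithms use $n^3/12+O(n^{5/2})$
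  multiplications when $n=4m^2$ and $n^3/36+O(n^{8/3})$ when $n=2m^3$. At
  $n=900$ the count is $123{,}623{,}424<900^{2.7392}$. To my knowledge this is
  the smallest exponent obtained from a base case of size at most $1000$, a
  range in which Pan's algorithm of 1982 (exponent $2.7734$) and its refinements
  have been the best known. At $n=8192$ the exponent is below $2.72$. The
  results do not improve the known bound on $\omega$.
\end{abstract}

A bilinear algorithm that multiplies $n\times n$ matrices with $r$
multiplications can be applied recursively, and it then multiplies matrices of
every size with exponent $\log_n r$. The least such $r$ is the rank
$R(M_{\langle n\rangle})$ of the trilinear form $M_{\langle n\rangle}(A,B,C) =
\tr(ABC)$, and the infimum of these exponents is $\omega$. Strassen's algorithm
has $n=2$ and $r=7$ \cite{str69}. The bound on $\omega$ has since fallen below
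$2.38$ \cite{cw90} and recently to $9/4$ \cite{oai26}, by limiting arguments
that do not supply a base case of moderate size.

For base cases with $n\le 1000$, the range singled out in \cite{sz25}, progress
has been much slower. Pan's trilinear aggregation uses $n^3/3+O(n^2)$
multiplications \cite{pan78}, and in 1982 it reached the exponent $2.7734$ at
$n=44$ \cite{pan82}. Later work has improved its lower order terms. Schwartz and
Zwecher obtained $2.7732$ \cite{sz25}, and the LITA schemes announced in 2026 by
Khoruzhii and coauthors, which I quote from memory, give about $2.759$ at
$n=32$. Solomonik and Bl\"aser obtain larger savings when several independent
products are computed together. For instance, they compute fourteen products of
size $1728$ with $13^9$ multiplications, an exponent of $2.7426$ per product
\cite{sb26}.

A different approach begins with the cubic form $sM_{\langle n\rangle}(X) =
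\tr(X^3)$. Its Waring rank $R_s(sM_{\langle n\rangle})$, the least number of
cubes of linear forms that sum to it, also grows with exponent $\omega$
\cite{poly17}. Conner found a decomposition of $sM_{\langle 3\rangle}$ into 18
cubes governed by the Hesse configuration, and expressed the hope that its
symmetry would point the way to larger $n$ \cite{con17}. Below I attach highly
symmetric decompositions of $sM_{\langle n\rangle}$ to certain permutation groups
$G$. They have $(1+o(1))\,n^3/|G|$ terms, and under one further hypothesis they
give matrix multiplication algorithms with the same leading term. Pan's
aggregation is the case $|G|=3$. Groups of order $12$ and $36$ give the bounds in
the abstract.

Let $G$ be a finite group and $\tau\in G$ an element of order $3$. Suppose given
\begin{itemize}
  \item a finite $G$-set $\Lambda$ and a subset $P=\{\lambda_1,\ldots,
    \lambda_k\}$ with $\Lambda = P\sqcup\tau P\sqcup\tau^2P$;
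  \item a finite $\FF_2G$-module $S$, possibly zero, a subspace $K$ with
    $S=K\oplus\tau K\oplus\tau^2K$, and a $G$-invariant character
    $\chi:S\to\{\pm1\}$.
\end{itemize}
Call these data \emph{admissible} if, for all $h_0,h_1,h_2\in G$ such that
$h_0P,h_1P,h_2P$ are pairwise disjoint, at least one of the following holds:
\begin{enumerate}
  \item[(i)] $\{h_0,h_1,h_2\}=\{h,h\tau,h\tau^2\}$ for some $h\in G$;
  \item[(ii)] $\chi(s)=-1$ for some $s\in h_0K\cap h_1K\cap h_2K$.
\end{enumerate}

Fix $m\ge1$ and put $N=m+1$. Let $E\subset\CC^N$ be the hyperplane of vectors
with coordinate sum zero, with the standard bilinear form $(\,,)$. Let
$v_1,\ldots,v_N\in E$ be the orthogonal projections of the standard basis
vectors, and let $v_0=0$. Give these vectors the weights $w_1=\cdots=w_N=1$ and
$w_0=-N$. Then
\begin{equation}\label{frame}
  \sum_{i=0}^N w_i=0,\qquad \sum_{i=0}^N w_iv_i=0,\qquad
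  \sum_{i=0}^N w_i\,(v_i,v)\,v_i=v\quad\text{for all }v\in E.
\end{equation}
Let $\CC^K$ have an orthogonal basis $e_s$, $s\in K$, with $(e_s,e_s)=\chi(s)$.
Put $V=E^{\otimes k}\otimes\CC^K$ with the product form, so that
$\dim V=|K|\,m^k$.

A \emph{labelling} is a pair $p=(\ell,s)$, where $\ell:\Lambda\to\{0,\ldots,N\}$
and $s\in S$. The group $G$ acts on labellings on the right by
$pg=(\ell\circ g,\,g^{-1}s)$. Writing $s=s_0+\tau s_1+\tau^2s_2$ with
$s_j\in K$, define
\[
  w(p)=\chi(s)\prod_{\lambda\in\Lambda}w_{\ell(\lambda)},\qquad
  u(p)=v_{\ell(\lambda_1)}\otimes\cdots\otimes v_{\ell(\lambda_k)}\otimes
  e_{s_0}\in V,
\]
and define a linear form on $\End(V)$ by
\[
  L_p(X)=\sum_{h\in G}\bigl(u(ph\tau),\,X\,u(ph\tau^2)\bigr).
\]

\begin{theorem}\label{waring}
  For admissible data and all $X\in\End(V)$,
  \[
    \tr(X^3)=\frac{1}{2|G|}\sum_p w(p)\,L_p(X)^3 ,
  \]
  and the summand depends only on the $G$-orbit of the labelling $p$.
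\end{theorem}

Thus one cube is needed for each orbit. The decomposition also has a large
symmetry group. A permutation $\pi$ of the labels $1,\ldots,N$ acts as an
isometry of $E$, and hence of $V$. It commutes with $G$, preserves $w$, and
satisfies $L_{\pi p}(X)=L_p(\pi^{-1}X\pi)$. For $m\ge2$ the terms are therefore
permuted by a subgroup $\mathfrak S_{m+1}\subset\PGL(V)$.

Polarizing Theorem~\ref{waring} gives $\tr(ABC)+\tr(ACB)$, and three more signs
will remove the second trace. Let $T=\{\pm1\}^3$. An \emph{orientation} of the
data is a right action of $G$ on the set $T$ such that
\[
  (t_0,t_1,t_2)\,\tau=(t_2,t_0,t_1)
\]
and each $g\in G$ multiplies the function $t_0t_1t_2$ by a constant sign
$\epsilon(g)$. Then $\epsilon$ is a character of $G$.

Let $\CC^2$ have an orthogonal basis $e'_{1},e'_{-1}$ with $(e'_{\pm1},
e'_{\pm1})=\pm1$. For a pair $q=(p,t)$ consisting of a labelling and an element
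of $T$, put $qg=(pg,tg)$ and
\[
  W(q)=t_0t_1t_2\,w(p),\qquad z_j=u(p\tau^j)\otimes e'_{t_j}\quad(j=0,1,2).
\]
For $A,B,C\in\End(V\otimes\CC^2)$ put
\begin{gather*}
  a(q)=(z_1,Az_2),\qquad b(q)=(z_2,Bz_0),\qquad c(q)=(z_0,Cz_1),\\
  \alpha_q(A)=\sum_{g\in G}\epsilon(g)\,a(qg),\qquad
  \beta_q(B)=\sum_{g\in G}b(qg),\qquad
  \gamma_q(C)=\sum_{g\in G}c(qg).
\end{gather*}

\begin{theorem}\label{mm}
  For admissible data with an orientation,
  \[
    \tr(ABC)=\frac1{|G|}\sum_q W(q)\,\alpha_q(A)\,\beta_q(B)\,\gamma_q(C),
  \]
  and the summand depends only on the $G$-orbit of $q$.
\end{theorem}

Here are the two examples. In the \emph{tetrahedral} one, $G=A_4$,
$\tau=(123)$, $\Lambda$ is the set of six edges on the vertices $1,2,3,4$, and
$P=\{12,14\}$. The module $S$ is spanned by $\delta_1,\ldots,\delta_4$, permuted
by $G$, subject to the single relation $\delta_1+\cdots+\delta_4=0$. We take
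$K=\{0,\delta_2\}$ and $\chi(\delta_i)=-1$ for every $i$.

In the \emph{Hesse} example, $\Lambda=\FF_3^2$ is the set of nine points of the
Hesse configuration. The group $G$, of order $36$, is generated by the
translations and the quarter turn $(x,y)\mapsto(-y,x)$. It is a subgroup of the
group $\ZZ_3^2\rtimes\SL(2,\FF_3)$ that appears in \cite{con17}. We take $\tau$
to be translation by $(0,1)$, $P$ to be the parabola $y=x^2$, and $S=0$.

\begin{theorem}\label{bounds}
  Both examples are admissible and have an orientation. For every $m\ge1$, with
  $N=m+1$, the tetrahedral example gives
  \begin{align*}
    R_s(sM_{\langle 2m^2\rangle})&\le
      \tfrac23N^6+4N^5+N^4+2N^3+\tfrac43N^2,\\
    R(M_{\langle 4m^2\rangle})&\le
      \tfrac{16}3N^6+32N^5+8N^4+16N^3+\tfrac83N^2.
  \end{align*}
  With $H=N^9+9N^8+36N^7+36N^6$, the Hesse example gives
  \[
    R_s(sM_{\langle m^3\rangle})\le\tfrac1{36}H+(N+1)^5,\qquad
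    R(M_{\langle 2m^3\rangle})\le\tfrac29H+2(N+1)^5.
  \]
  The Waring ranks are over $\CC$. The bounds on tensor rank hold over $\QQ$.
\end{theorem}

Some values of the bound $r$ on $R(M_{\langle n\rangle})$ follow, with the
exponents rounded up. For comparison, Strassen's algorithm uses
$282{,}475{,}249$ multiplications at $n=1024$.
\begin{center}
\begin{tabular}{lrrrr}
  example & $m$ & $n$ & $r$ & $\log_n r$\\ \hline
  tetrahedral & 10 & 400 & $14{,}740{,}704$ & $2.7550$\\
  & 12 & 576 & $37{,}888{,}448$ & $2.7455$\\
  & 14 & 784 & $85{,}509{,}600$ & $2.7406$\\
  & 15 & 900 & $123{,}623{,}424$ & $2.7392$\\
  & 16 & 1024 & $174{,}916{,}672$ & $2.7383$\\
  Hesse & 12 & 3456 & $<4.530\cdot10^{9}$ & $2.7289$\\
  & 16 & 8192 & $<4.379\cdot10^{10}$ & $2.7193$
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem \ref{waring}]
  Both $w(p)$ and $L_p$ are constant on orbits, so only the identity needs
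  proof. Say that a function $F(\ell,s)$ of a labelling has \emph{type $h$} if
  \begin{itemize}
    \item it does not depend on $\ell(\lambda)$ for $\lambda\in hP$,
    \item it is linear in $v_{\ell(\lambda)}$ for each $\lambda\notin hP$, and
    \item it is unchanged when an element of $hK$ is added to $s$.
  \end{itemize}
  If $F$ has type $h$, then $p\mapsto F(pg)$ has type $gh$. We claim that if
  $F_j$ has type $h_j$ for $j=0,1,2$, then
  \begin{equation}\label{vanish}
    \sum_p w(p)F_0(p)F_1(p)F_2(p)=0\qquad\text{unless (i) holds.}
  \end{equation}

  Suppose first that some $\lambda$ lies in all three sets $h_jP$. No $F_j$
  depends on $\ell(\lambda)$, so the sum over this one label vanishes by the
  first identity of \eqref{frame}. Suppose next that some $\lambda$ lies in
  exactly two of the sets. Then $F_0F_1F_2$ is linear in $v_{\ell(\lambda)}$,
  and the sum over this label vanishes by the second identity of \eqref{frame}.
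  In the remaining case the sets are pairwise disjoint. If (i) fails, then (ii)
  provides an element whose addition to $s$ fixes each $F_j$ and changes the
  sign of $w$, so the terms cancel in pairs. This proves \eqref{vanish}.

  A labelling consists of three independent parts $(\ell|_{\tau^jP},s_j)$,
  $j=0,1,2$. The vector $u(p\tau^j)$ is formed from part $j$ alone. Since $\chi$
  is invariant, $w(p)$ is the product of the three partial weights
  $\chi(s_j)\prod_{\lambda\in\tau^jP}w_{\ell(\lambda)}$. By the third identity
  of \eqref{frame} and the choice of form on $\CC^K$, the operators
  $v\mapsto(u(p\tau^j),v)\,u(p\tau^j)$, summed over part $j$ with its partial
  weight, give the identity of $V$. Hence the function
  $f(p)=(u(p\tau),Xu(p\tau^2))$ satisfies
  \begin{equation}\label{trace}
    \sum_p w(p)\,f(p)f(p\tau)f(p\tau^2)=\tr(X^3).
  \end{equation}

  The function $f$ has type $1$ and $L_p(X)=\sum_hf(ph)$. Expand
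  $\sum_pw(p)L_p(X)^3$ as a sum over triples $(h_0,h_1,h_2)$. By \eqref{vanish},
  only the six orderings of each of the $|G|/3$ cosets
  $\{h,h\tau,h\tau^2\}$ contribute. After the substitution $p\mapsto ph^{-1}$,
  each contribution is \eqref{trace}. The total is $2|G|\tr(X^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mm}]
  Replacing $q$ by $qg$ multiplies both $W(q)$ and $\alpha_q$ by $\epsilon(g)$
  and fixes $\beta_q$ and $\gamma_q$, so the summand is constant on orbits.
  Adjoining $t_j$ to part $j$ in the proof of \eqref{trace} gives
  \begin{equation}\label{abc}
    \sum_qW(q)\,a(q)b(q)c(q)=\tr(ABC).
  \end{equation}
  Now $\sum_qW(q)\alpha_q\beta_q\gamma_q$ is the sum over
  $(g_0,g_1,g_2)\in G^3$ of
  \begin{equation}\label{term}
    \epsilon(g_0)\sum_qW(q)\,a(qg_0)\,b(qg_1)\,c(qg_2).
  \end{equation}
  For fixed $t$, the functions $a,b,c$ have types $1,\tau,\tau^2$. The three
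  factors in \eqref{term} therefore have types $h_j=g_j\tau^j$. By
  \eqref{vanish}, the term is zero unless, for some $h$, either $h_j=h\tau^j$
  for all $j$ or $h_j=h\tau^{-j}$ for all $j$.

  In the first case $g_0=g_1=g_2=h$. Since $\epsilon(h)W(q)=W(qh)$, the term
  equals \eqref{abc}. There are $|G|$ such terms. In the second case
  $g_j=h\tau^j$, and the same substitution turns \eqref{term} into
  \[
    \sum_qW(q)\,a(q)\,b(q\tau)\,c(q\tau^2).
  \]
  Here $a(q)$ does not depend on $t_0$, the factor $b(q\tau)$ does not depend on
  $(t\tau)_1=t_0$, and $c(q\tau^2)$ does not depend on $(t\tau^2)_2=t_0$. As $W$
  is odd in $t_0$, the sum is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
  In a rational basis of $E$, all the linear forms above have rational
  coefficients. It remains to check the hypotheses and to count the orbits that
  are needed. We will use that, since $v_0=0$, a function of type $h$ vanishes
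  at $(\ell,s)$ unless $\ell^{-1}(0)\subseteq hP$.

  Consider the tetrahedral example. The sets $P$, $\tau P=\{23,24\}$ and
  $\tau^2P=\{13,34\}$ partition the edges, and $\delta_2,\delta_3,\delta_1$ is a
  basis of $S$. The set $hP$ is the path with middle vertex $h(1)$ and ends
  $h(2)$ and $h(4)$. It determines $h(1)$ and $h(3)$, and so it determines the
  even permutation $h$.

  Suppose $h_0P,h_1P,h_2P$ are pairwise disjoint. They then cover all six edges,
  and their middle vertices are distinct, because a vertex lies on only three
  edges. Let $d$ be the fourth vertex. Each path must contain the edge from its
  middle vertex to $d$, together with one edge of the face opposite $d$. There
  are two ways to distribute the edges of that face (Figure~\ref{paths}). In
  either one, a $3$-cycle $\rho$ fixing $d$ permutes the paths cyclically, so
  $\{h_0,h_1,h_2\}=\{h_0,\rho h_0,\rho^2h_0\}$. Now $d$ is an end of $h_0P$. If
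  $d=h_0(4)$, then $h_0^{-1}\rho h_0=\tau^{\pm1}$ and (i) holds. If $d=h_0(2)$,
  then $\delta_d$ lies in every $h_jK$ and (ii) holds. The data are thus
  admissible. The quotient map $A_4\to\ZZ_3$ gives an orientation, with
  $\epsilon=1$.

\begin{figure}[h]
  \begin{center}
    \begin{tikzpicture}[thick,scale=1.15,
        vtx/.style={circle,draw,thin,fill=white,inner sep=1.5pt}]
      \begin{scope}
        \node[vtx] (a1) at (90:1.2) {\small 1};
        \node[vtx] (a2) at (210:1.2) {\small 2};
        \node[vtx] (a3) at (330:1.2) {\small 3};
        \node[vtx] (a4) at (0,0) {\small 4};
        \draw (a4)--(a1)--(a2);
        \draw[dashed] (a4)--(a2)--(a3);
        \draw[dotted] (a4)--(a3)--(a1);
      \end{scope}
      \begin{scope}[xshift=4cm]
        \node[vtx] (b1) at (90:1.2) {\small 1};
        \node[vtx] (b2) at (210:1.2) {\small 2};
        \node[vtx] (b3) at (330:1.2) {\small 3};
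        \node[vtx] (b4) at (0,0) {\small 4};
        \draw (b4)--(b1)--(b3);
        \draw[dashed] (b4)--(b2)--(b1);
        \draw[dotted] (b4)--(b3)--(b2);
      \end{scope}
    \end{tikzpicture}
  \end{center}
  \caption{The two partitions into paths with $d=4$. The left one contributes a
  trace. The right one is cancelled by $\delta_4$.}\label{paths}
\end{figure}

  If $\ell$ has two or more zeros, at most one $h$ satisfies
  $\ell^{-1}(0)\subseteq hP$. If none does, the summands in Theorems
  \ref{waring} and \ref{mm} vanish. If one does, only the terms of type $h$
  remain in the linear forms, and adding $\delta_{h(2)}$ to $s$ changes the sign
  of the summand. We may therefore restrict both sums to the $G$-invariant set
  on which $\ell$ has at most one zero. The numbers of fixed points are as
  follows.
  \begin{center}
  \begin{tabular}{lcccc}
    element & how many & on such $\ell$ & on $S$ & on $T$\\ \hline
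    identity & 1 & $N^6+6N^5$ & 8 & 8\\
    double transposition & 3 & $N^4+2N^3$ & 4 & 8\\
    $3$-cycle & 8 & $N^2$ & 2 & 2
  \end{tabular}
  \end{center}
  Indeed, a double transposition has orbits of sizes $1,1,2,2$ on the edges and
  fixes exactly $\ker\chi$ in $S$. A $3$-cycle has two orbits of size $3$ on the
  edges and permutes a basis of $S$ cyclically. By Burnside's lemma, the numbers
  of orbits of $p$ and of $q$ are respectively
  \begin{gather*}
    \tfrac1{12}\bigl(8(N^6+6N^5)+12(N^4+2N^3)+16N^2\bigr),\\
    \tfrac1{12}\bigl(64(N^6+6N^5)+96(N^4+2N^3)+32N^2\bigr).
  \end{gather*}
  As $\dim V=2m^2$, these are the first two bounds.

  Consider now the Hesse example. The sets $hP$ are the $18$ graphs $y=f(x)$ and
  the $18$ graphs $x=f(y)$ with $f$ of degree exactly $2$. Such an $f$ is not
  injective on $\FF_3$, so these $36$ parabolas are distinct and $hP$ determines
  $h$. None of them is a line.

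  Of three pairwise disjoint parabolas, two are graphs over the same axis.
  Condition (i) is unaffected by reordering the $h_j$ or multiplying them on the
  left by a quarter turn, so we may take $h_0P$ and $h_1P$ to be $y=f_0(x)$ and
  $y=f_1(x)$. The third parabola is the complement of their union, which is the
  graph of $-f_0-f_1$. Since it is not a line, $f_0$ and $f_1$ have the same
  leading coefficient. Then $f_0-f_1$ has degree at most $1$ and no root, so it
  is a nonzero constant. The three parabolas are therefore the sets
  $\tau^jh_0P$. The linear part of $h_0$ is $\pm1$, so
  $h_0^{-1}\tau h_0=\tau^{\pm1}$ and (i) holds.

  For the orientation, let $T_+$ consist of the three lines of slope $1$ and
  their common point at infinity, and define $T_-$ likewise for slope $-1$. Let
  $G$ act on $T_+\sqcup T_-$ on the right through inverses. The quarter turns
  exchange $T_+$ and $T_-$, and the other elements preserve them. On each of the
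  two sets, $\tau$ has one fixed point and one $3$-cycle. So does the cyclic
  shift on each of the sets $\{t\in T:t_0t_1t_2=\pm1\}$. Choose
  $\tau$-equivariant bijections from $T_\pm$ to these sets and transport the
  action of $G$ to $T$. The result is an orientation.

  Only those $\ell$ whose zero set lies in a parabola contribute. The possible
  zero sets of sizes $0,1,2,3$ number at most $1,9,36,36$, so there are at most
  $H$ such $\ell$. Every element other than the identity has at most five orbits
  on $\Lambda$. Burnside's lemma thus bounds the number of contributing orbits
  of $p$ by $H/36+(N+1)^5$. For $q$, the $18$ quarter turns fix no point of $T$,
  the $9$ half turns fix four points of $T$, and the $8$ nontrivial translations
  have three orbits on $\Lambda$. The number of contributing orbits is at most
  \[
    \tfrac1{36}\bigl(8H+36(N+1)^5+64(N+1)^3\bigr)\le\tfrac29H+2(N+1)^5.
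  \]
  As $\dim V=m^3$, the last two bounds follow.
\end{proof}

The saving in the tetrahedral example has a simple description. Two recursive
levels of Pan's method also use six large indices and have $n=4m^2$. They treat
the indices as two separate triples, so only $9$ of the $15$ pairs of indices
occur as the pair omitted by a matrix entry, and the leading coefficient is
$1/9$. The tetrahedron uses $12$ of the pairs, and the signs on its vertices
cancel the extra partitions at no further cost in size. I do not claim that any
of these decompositions is minimal, and for small $m$ they are far from it. In
particular, the families do not contain the decomposition of \cite{con17}. The
counts are of bilinear multiplications, which determine the exponent of the
recursion. I have not tried to minimize the number of additions.

Several of the ingredients are due to others. For $G=\ZZ_3$ acting on three
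points, Theorem~\ref{mm} is a form of Pan's aggregation, and both the zero-sum
indices and the cancellation by signs in a $2\times2$ block come from his work
\cite{pan78,pan82}. Encoding matrix products by partitions of a set into three
parts goes back to Coppersmith and Winograd \cite{cw90} and to the uniquely
solvable puzzles of Cohn, Kleinberg, Szegedy and Umans \cite{cksu05}. The closest
work on aggregation over many indices is \cite{sb26}. Regular simplices were used
to build symmetric matrix multiplication algorithms by Grochow and Moore
\cite{gm17}. What is added here is the admissibility criterion with its sign
module, the orbit sums that put the whole saving into one product, and the two
examples.

\end{document}
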